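# A mean value formula for neural networks and the limits of localised approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sums of $m$ arbitrary locally integrable functions on $\mathbb R^s$, each depending on $d<s$ linear forms. We prove that they satisfy a mean value formula with a compactly supported nonatomic measure of total variation $O(m^d)$, uniformly in the weights. This gives a maximum principle for small interior sets, whose constant has the optimal order when $d=1$, $d=s-1$ or $s\le4$. It also shows that zero is the best approximation in $L^1([-1,1]^s)$ to every function supported in a central ball whose radius is a suitable negative power of $m$. The radius known previously was exponentially small. When $s=2d$, the largest such radius is $1/m$ up to a logarithmic factor. For $d=1$ and the weight $(1+|x|)^{-\theta}$ on $\mathbb R^s$, with $\theta>s$, its exact order is $m^{-1/(s-1)}$.

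## 1. Introduction

A network with one hidden layer of $m$ neurons is a function

$$g(x)=\sum_{l=1}^m g_l(A_lx),\qquad x\in\mathbb R^s,\tag{1.1}$$

where the weights $A_l$ are $d\times s$ matrices. Ordinary neural networks have $d=1$, and generalised translation networks allow larger $d$. If $d<s$, each neuron is constant along a subspace and cannot act on a small region alone. The problem of localised approximation is to decide how far cancellation among the neurons can overcome this.

Chui, Li and Mhaskar [3, 4] began the study of this problem, and Hahm and Hong [7] extended their lower bound to all $d<s$. The key step is [7, Lemma 4.3]: if $F\ge0$ is supported in a central cube of side about $2^{-m}$, then no network (1.1) approximates $F$ in $L^1([-1,1]^s)$ better than zero does. The proof annihilates the network by an alternating sum over $2^m$ points. Van Nuland [11] uses the same sum to show that nonzero networks do not vanish at infinity. No alternating sum of polynomial length can replace it, since for generic directions in the plane at least $2^{cm/\log m}$ points are needed [10].

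That zero is the best $L^1$ approximation to functions of small support is familiar for band-limited functions [5] and for finite dimensional spaces [1]. Networks, however, have no bound on frequency or dimension. The sharp approximation orders of [6, 9] concern the worst function in a Sobolev class and do not answer the question. To our knowledge, the exponentially small radius in [7] has not been improved.

In this paper we replace the alternating sum by a measure of total variation $O(m^d)$. We deduce a maximum principle with a polynomial constant, and the conclusion of [7, Lemma 4.3] with a polynomial radius. We assume no separation of the weights, no bound on the parameters, and no smoothness or positivity of the target. We also construct concentrated networks, which show that the radius can be much smaller than the Sobolev approximation orders suggest.

Several classical ideas enter the proofs. The truncation of inclusion and exclusion in Lemma 4.1 is in the spirit of Whitney's broken circuits [13]. Lemma 4.2 uses convolutions of summable lengths, as in [8, Section 1.3]. The translation argument in Lemma 4.3 is known from Nikolskii inequalities for exponential sums [2]. The concentrated networks for $d\ge2$ rely on Ornstein's theorem [12].

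## 2. Preliminaries

Fix integers $1\le d<s$ and put $q=s-d$. Positive constants $c,C$ depend only on $s$, and on the exponent $\theta$ where it occurs. We write $Q=[-1,1]^s$, $Q'=[-\frac12,\frac12]^s$ and $B(a)=\{x:|x|<a\}$.

Let $\mathcal N_m$ be the set of functions (1.1) in which the $g_l$ are real Borel functions and every term is locally integrable on $\mathbb R^s$. Convolution with a compactly supported real measure takes a network to a network with the same weights. In particular, every network is a limit in $L^1(Q)$ of networks with smooth terms.

Let $\rho(m)$ be the supremum of those $a$ for which

$$\inf_{g\in\mathcal N_m}\|F-g\|_{L^1(Q)}=\|F\|_{L^1(Q)}$$

for every $F\in L^1(Q)$ vanishing outside $B(a)$. If $F$ vanishes outside $E\subset Q$ and $\int_E|g|\le\frac13\int_Q|g|$, the triangle inequality on $E$ gives

$$\|F-g\|_{L^1(Q)}\ge\|F\|_{L^1(Q)}+\tfrac13\|g\|_{L^1(Q)}.\tag{2.1}$$

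Conversely, if some $g\in\mathcal N_m$ has more than half of its $L^1(Q)$ norm in $B(a)$, then the target $F=g1_{B(a)}$ shows that $\rho(m)\le a$. Both observations also apply to weighted $L^1$ norms.

The *thickness* of a Borel set $E$ is

$$\tau(E)=\sup_V|E\cap V|^{1/q},$$

where $V$ runs over the affine subspaces of dimension $q$ and $|\cdot|$ is Lebesgue measure on $V$. A ball of radius $a$ has thickness at most $2a$.

Given weights $A_1,\dots,A_m$, we choose subspaces $U_l\subset\ker A_l$ of dimension $q$, with orthogonal projections $P_l$. We fix a smooth radial function $b$ on $\mathbb R^s$ with $0\le b\le1$, $b(y)=1$ for $|y|\le1$, and $b(y)=0$ for $|y|\ge2$.

For a complex measure $\lambda$, let $\|\lambda\|$ be its total variation and let $\hat\lambda(\xi)=\int e^{-i\xi\cdot x}d\lambda(x)$. For a fixed $\theta\ge0$ put

$$[\hat\lambda]=\int(1+|x|)^\theta\,d|\lambda|(x).$$

This is a Banach algebra norm for pointwise multiplication. Let $K$ be the least integer exceeding $s+\theta$. We use two elementary facts.

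First, if $f\in C^K(\mathbb R^s)$ is supported in a ball $B(C)$ and $L$ is a linear map with $\|L\|\le1$, then

$$[f\circ L]\le C\|f\|_{C^K}.\tag{2.2}$$

Indeed, the inverse transform of $f$ is bounded by $C\|f\|_{C^K}(1+|y|)^{-K}$, and $f\circ L$ is the transform of its image under $L^T$.

Second, suppose that $\hat\lambda$ is supported in $\{|P_l\xi|\le T\}$, where $T\ge1$. Then

$$\int_E(1+|x|)^\theta d|\lambda|\le C\min\{1,T\tau(E)\}^q\,[\hat\lambda],\qquad \|\partial^\gamma\lambda\|\le CT^{|\gamma|}\|\lambda\|,\tag{2.3}$$

for every Borel set $E$ and every derivative $\partial^\gamma$ along $U_l$ of order at most $s$. To see this, write $\hat\lambda(\xi)=\hat\lambda(\xi)b(P_l\xi/T)$. The last factor is the transform of a measure on $U_l$ with density $T^qk(Tu)$, where $k$ is a fixed Schwartz function.

## 3. Main Results

Put

$$r_m=\begin{cases}m^{-d/q}&\text{if }q<d,\\ m^{-1}(\log 2m)^{-1/d}&\text{if }q=d,\\ m^{-1}&\text{if }q>d.\end{cases}$$

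**Theorem 3.1.** *For any weights $A_1,\dots,A_m$ there is a real nonatomic measure $\nu$, supported in $B(1/4)$, such that every network with these weights satisfies*

$$g(x)=\int g(x-y)\,d\nu(y)\tag{3.1}$$

*almost everywhere, and everywhere if its terms are locally bounded. Moreover,*

$$\|\nu\|\le Cm^d,\qquad\text{and}\qquad|\nu|(E)\le\tfrac13\quad\text{whenever }\tau(E)\le cr_m.$$

**Theorem 3.2.** *If $E\subset Q'$ is a Borel set with $\tau(E)\le cr_m$, then every $g\in\mathcal N_m$ with continuous terms satisfies*

$$\sup_E|g|\le Cm^d\sup_{Q\setminus E}|g|.$$

*If $d=1$, $d=s-1$ or $s\le4$, the order $m^d$ is optimal here and in Theorem 3.1. Indeed, the inequality with constant $cm^d$ fails for $E=B(a)$, for every $0<a<1/2$.*

**Theorem 3.3.** *Let $r_m^*=r_m$ if $q\le d+1$, and $r_m^*=(m^{d+1}\log2m)^{-1/q}$ if $q\ge d+2$. If $E\subset Q'$ is a Borel set with $\tau(E)\le cr_m^*$, then*

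$$\int_E|g|\le\frac13\int_Q|g|,\qquad g\in\mathcal N_m.$$

*Hence zero is the unique best approximation in $L^1(Q)$ from $\mathcal N_m$ to every integrable function vanishing outside $E$. In particular, $\rho(m)\ge cr_m^*$.*

**Theorem 3.4.** *Let $e=\max\{1,s-2d+1\}$. Then $\rho(m)\le Cm^{-1/e}$. Consequently, when $s=2d$,*

$$\frac{c}{m(\log2m)^{1/d}}\le\rho(m)\le\frac Cm.$$

On Sobolev classes, $m$ neurons perform like polynomials of degree $m^{1/q}$ [6], which suggests that $\rho(m)$ has order $m^{-1/q}$. Theorem 3.4 shows that this is false whenever $d\ge2$ and $q\ge2$. For $s\ne2d$ our two exponents differ, and we do not determine the order of $\rho(m)$. For ordinary networks with a weighted norm we obtain the exact order in every dimension.

**Theorem 3.5.** *Let $\theta>s$ and $W(x)=(1+|x|)^{-\theta}$. For every Borel set $E\subset\mathbb R^s$ and every $g\in\mathcal N_m\cap L^1(W)$,*

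$$\int_E|g|W\le Cm^d\tau(E)^q\int_{\mathbb R^s}|g|W.\tag{3.2}$$

*Define $\rho_W(m)$ in the same way as $\rho(m)$, with $L^1(W)$ in place of $L^1(Q)$. If $d=1$, then*

$$cm^{-1/(s-1)}\le\rho_W(m)\le Cm^{-1/(s-1)}.$$

**Remark.** Theorem 3.3 gives exact recovery by least absolute deviations. Change $g_0\in\mathcal N_m$ by an arbitrary integrable function on a set $E\subset Q'$ with $\tau(E)\le cr_{2m}^*$. By (2.1), applied to differences of networks, $g_0$ remains the unique best $L^1(Q)$ fit from $\mathcal N_m$.

**Remark.** Apply Theorem 3.3 to a smooth bump of radius $C/n$, normalised in the usual first order Sobolev norm. It follows that, for $p=1$ and $d<s$, the quantity $\widetilde\varepsilon_{n,1,s}$ of [7] is at least $cn^{s+\delta_0}$ for some $\delta_0>0$. So the bound $O(n^{s+\delta})$ stated in [7, Theorem 3.1] cannot hold for all $\delta>0$ in this case. In its proof, the approximation to a B-spline is controlled on $[-1,1]^s$ but is used on a cube of side comparable to $n$.

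## 4. Proofs

An *index* is a pair $\alpha=(l,D)$ with $1\le l\le m$ and $D\in\{1,2,4,\dots\}$. Fix $\kappa\in\{1,s\}$, and put

$$w_\alpha=D^{-\kappa},\qquad L_\alpha=P_l/D,\qquad w(R)=\sum_{\alpha\in R}w_\alpha.$$

The first lemma is the source of the bound $m^d$.

**Lemma 4.1.** *Let $H\ge1$. For each index $\alpha$, let $f_\alpha$ be a function supported in $\{|y|\le2\}$ with $\operatorname{Re}f_\alpha=b$ and $\|f_\alpha\|_{C^K}\le H$. Put $\phi_\alpha=w_\alpha f_\alpha\circ L_\alpha$. Then*

$$1-\exp\Big(-\sum_\alpha\phi_\alpha\Big)=\sum_\alpha\Theta_\alpha,$$

*where $\Theta_{(l,D)}$ is supported in $\{|P_l\xi|\le2D\}$ and*

$$[\Theta_\alpha]\le CH^Cw_\alpha(1+mw_\alpha)^{d-1}.$$

**Proof.** Put $\psi_\alpha=1-e^{-\phi_\alpha}$. By (2.2), $[\psi_\alpha]\le CH^Kw_\alpha$, so the products below converge absolutely in the Banach algebra. For a set $R$ of indices, let $\Pi_R=\prod_{\beta\in R}(1-\psi_\beta)$. Given any total order on $R$, expand this product and group the finite subsets by their least element. This gives

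$$\Pi_R=1-\sum_{\beta\in R}\psi_\beta\Pi_{R(\beta)},\tag{4.1}$$

where $R(\beta)$ is the set of elements of $R$ that come after $\beta$.

Order all indices by increasing $D$, and then by $l$. By (4.1) we may take $\Theta_{\alpha_0}=\psi_{\alpha_0}\Pi_{R_0}$, where $R_0$ is the set of indices after $\alpha_0=(l_0,D_0)$. This function has the stated support. Also $w(R_0)\le2mw_{\alpha_0}$, and $\|L_\beta\|\le1/D_0$ for $\beta\in R_0$.

We apply (4.1) a further $d$ times, choosing a new order in each term. Start with $V_0=U_{l_0}^\perp$, which has dimension $d$. Given $R_{j-1}$ and $V_{j-1}$, order $R_{j-1}$ by decreasing $\|L_\beta|_{V_{j-1}}\|$, and break ties by the original order. For a choice of $\alpha_j\in R_{j-1}$, let $R_j$ be the set of elements after it. Choose a unit vector $e_j\in V_{j-1}$ with

$$|L_{\alpha_j}e_j|=\|L_{\alpha_j}|_{V_{j-1}}\|=:\sigma_j,$$

and put $V_j=V_{j-1}\cap e_j^\perp$. Then:

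1. $|L_\beta e_j|\le\sigma_j$ for all $\beta\in R_j$;
2. $L_{\alpha_j}e_j$ is orthogonal to $L_{\alpha_j}V_j$, since $e_j$ is a singular vector;
3. if $(l,D)\in R_j$, then $(l,2D)\in R_j$, since $(l,2D)$ follows $(l,D)$ in each of our orders.

The resulting expansion is

$$\Theta_{\alpha_0}=\sum_{j=0}^{d-1}(-1)^j\sum_{\alpha_1,\dots,\alpha_j}\psi_{\alpha_0}\cdots\psi_{\alpha_j}+(-1)^d\sum_{\alpha_1,\dots,\alpha_d}\psi_{\alpha_0}\cdots\psi_{\alpha_d}\Pi_{R_d}.\tag{4.2}$$

The first sum satisfies the required bound because $w(R_0)\le2mw_{\alpha_0}$.

Consider a term of the second sum. Write $\xi=\eta+\sum_j\lambda_je_j$ with $\eta\in U_{l_0}$, and define

$$L\xi=\eta/D_0+\sum_{j=1}^d\sigma_j\lambda_je_j.$$

Then $\|L\|\le1$. On the support of $\psi_{\alpha_0}\cdots\psi_{\alpha_d}$ we have $|\eta|\le2D_0$ and $|L_{\alpha_j}\xi|\le2$. Taking the component of $L_{\alpha_j}\xi$ along $L_{\alpha_j}e_j$, and using properties 1 and 2, we get

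$$\sigma_j|\lambda_j|\le4+\sum_{i<j}\sigma_i|\lambda_i|.$$

Thus $|L\xi|\le C_1$ on this support.

For $\beta\in R_d$, define $N_\beta=D_0L_\beta$ on $U_{l_0}$ and $N_\beta e_j=L_\beta e_j/\sigma_j$, with $N_\beta e_j=0$ if $\sigma_j=0$. By property 1, $L_\beta=N_\beta L$ and $\|N_\beta\|\le d+1$. In our term we may therefore replace $\Pi_{R_d}$ by $f\circ L$, where

$$f(z)=b(z/C_1)e^{-S(z)},\qquad S(z)=\sum_{\beta\in R_d}w_\beta f_\beta(N_\beta z).$$

Let $C_2\ge2C_1(d+1)$ be a fixed power of two, and let $|z|\le2C_1$. For each $\beta=(l,D)\in R_d$, the index $\beta'=(l,C_2D)$ lies in $R_d$ by property 3, and $b(N_{\beta'}z)=b(N_\beta z/C_2)=1$. Hence

$$\operatorname{Re}S(z)\ge C_2^{-\kappa}w(R_d).$$

The derivatives of $S$ of order at most $K$ are bounded by $CHw(R_d)$. So (2.2) gives

$$[f\circ L]\le CH^K(1+w(R_d))^K\exp\big(-C_2^{-\kappa}w(R_d)\big)\le CH^Ke^{-cw(R_d)}.$$

Fix $\alpha_1,\dots,\alpha_{d-1}$. As $\alpha_d$ varies, the intervals $(w(R_d),w(R_d)+w_{\alpha_d})$ are disjoint and have length at most $1$. Therefore

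$$\sum_{\alpha_d}w_{\alpha_d}e^{-cw(R_d)}\le e^c\int_0^\infty e^{-ct}dt\le C.$$

Summation over $\alpha_1,\dots,\alpha_{d-1}$ now bounds the second sum in (4.2) by $CH^Cw_{\alpha_0}(2mw_{\alpha_0})^{d-1}$. ∎

The measures supplied by Lemma 4.1 need not have compact support. To obtain compact support, we apply an alternating sum to each wave packet separately, with steps adapted to its frequency.

**Lemma 4.2.** *Put $M_D=D^{-1}(1+m/D)^{d-1}$. There are real measures $\nu_\alpha$, supported in $B(1/4)$, whose sum $\nu$ satisfies $\hat\nu=1$ on every $U_l^\perp$. For $\alpha=(l,D)$ they satisfy*

$$|\nu_\alpha|(E)\le CM_D\min\{1,D\tau(E)\}^q,\qquad\|\partial^\gamma\nu_\alpha\|\le CM_DD^{|\gamma|},\tag{4.3}$$

*for all Borel sets $E$ and all derivatives along $U_l$ of order at most $s$.*

**Proof.** Take $\kappa=1$ and $\theta=0$. Fix $\Psi\in C_c^\infty((-1,1))$ with $\Psi(0)=1$. Fourier inversion for $e^u\Psi(u)$ gives

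$$\Psi(u)=\int_{\mathbb R}k_0(t)e^{-(1+it)u}dt,\tag{4.4}$$

where $k_0$ is a Schwartz function with integral $1$. Put

$$\Omega(\zeta)=\Psi\Big(\sum_\alpha w_\alpha b(L_\alpha\zeta)\Big).\tag{4.5}$$

We have $\sum_DD^{-1}b(y/D)\ge\min\{1,1/|y|\}$. Thus $\Omega(\zeta)\ne0$ implies that $|P_l\zeta|>1$ for all $l$ and that $\sum_l|P_l\zeta|^{-1}\le1$. For such $\zeta$ put

$$v_l(\zeta)=\frac\pi2\,\frac{P_l\zeta}{|P_l\zeta|^2}.$$

Choose $\chi\in C_c^\infty(B(1))$ with $\int\hat\chi=1$, and define

$$\mu_\zeta(x)=2^{-m}e^{i\zeta\cdot x}\sum_{\epsilon\in\{-1,1\}^m}\chi\Big(x-\sum_l\epsilon_lv_l(\zeta)\Big).$$

This function is supported in $B(3)$, and

$$\hat\mu_\zeta(\xi)=\hat\chi(\xi-\zeta)\prod_l\cos\big((\xi-\zeta)\cdot v_l(\zeta)\big).$$

If $\xi\in U_l^\perp$, the argument of the $l$-th cosine is $-\pi/2$. Hence

$$G(\xi)=\int\Omega(\zeta)\hat\mu_\zeta(\xi)\,d\zeta$$

vanishes on every $U_l^\perp$. The integrals over $|\zeta|\le R$ converge boundedly to $G$ as $R\to\infty$. So $G$, and hence $1-G$, is the transform of a distribution supported in $\{|x|\le3\}$.

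The substitution $h=\xi-\zeta$ gives

$$1-G(\xi)=\int\hat\chi(h)\big(1-Z_h(\xi-h)\big)dh,\qquad Z_h(\zeta)=\Omega(\zeta)\prod_l\cos(h\cdot v_l(\zeta)).\tag{4.6}$$

Let $u(y)=\frac\pi2(b(y)-b(2y))y/|y|^2$. This function is smooth and supported in $\{|y|\le2\}$. By telescoping, $v_l(\zeta)=\sum_DD^{-1}u(P_l\zeta/D)$ whenever $|P_l\zeta|\ge1$. Expanding the cosines and using (4.4), we obtain for all $\zeta$

$$1-Z_h(\zeta)=2^{-m}\sum_\epsilon\int k_0(t)\Big(1-\exp\Big(-\sum_\alpha w_\alpha f_\alpha(L_\alpha\zeta)\Big)\Big)dt,$$

where $f_{(l,D)}=(1+it)b+i\epsilon_l\,h\cdot u$.

Lemma 4.1 applies with $H=C(1+|t|+|h|)$, and the functions $\Theta_\alpha$ constructed there depend continuously on $(t,h)$. After averaging over $\epsilon$ and integrating in $t$, we have

$$1-Z_h=\sum_\alpha\Theta_{\alpha,h},\qquad[\Theta_{\alpha,h}]\le C(1+|h|)^CM_D.$$

The translate $\Theta_{\alpha,h}(\cdot-h)$ has the same norm and is supported in $\{|P_l\xi|\le2D(1+|h|)\}$. Define

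$$\hat\nu_\alpha(\xi)=\int\hat\chi(h)\Theta_{\alpha,h}(\xi-h)\,dh.$$

The estimates (4.3) follow from (2.3) and the rapid decay of $\hat\chi$. By (4.6), $\sum_\alpha\hat\nu_\alpha=1-G$.

Finally, take the images of these measures under $x\mapsto x/24$, so that their sum is supported in $\{|x|\le1/8\}$. Multiply each by a fixed function in $C_c^\infty(B(1/4))$ which equals $1$ on that set, and take real parts. These operations preserve (4.3) and the condition $\hat\nu=1$ on $U_l^\perp$. ∎

**Proof of Theorem 3.1.** Take $\nu$ from Lemma 4.2. Its image under the orthogonal projection onto $U_l^\perp$ is the unit mass at the origin. The $l$-th term of a network factors through this projection, so (3.1) holds everywhere for locally bounded terms. The general case follows by mollification.

By (4.3), $\nu$ has no atoms and $\|\nu\|\le C\sum_DmM_D\le Cm^d$. Writing $\tau=\tau(E)$, we also have

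$$|\nu|(E)\le Cm^d\tau^q\sum_{D\le m}D^{q-d}+C\sum_{D>m}\frac mD(D\tau)^{1/2}\le C(\tau/r_m)^q+C(m\tau)^{1/2}.$$

Since $r_m\le C/m$, this is at most $1/3$ when $\tau\le cr_m$. ∎

**Proof of Theorem 3.2.** For $x\in E$ we have $|\nu|(x-E)\le1/3$. Hence (3.1) gives

$$\sup_E|g|\le\tfrac13\sup_E|g|+\|\nu\|\sup_{Q\setminus E}|g|,$$

which proves the inequality.

For optimality, fix the weights and suppose that $|g(0)|\le M\sup_{Q\setminus B(a)}|g|$ for all networks with continuous activation functions. By the Hahn–Banach and Riesz theorems, $g(0)=\int g\,d\lambda$ for a measure $\lambda$ on $Q\setminus B(a)$ with $\|\lambda\|\le M$. The image of $\lambda$ under each $A_l$ is then the unit mass at $0$, so the identity extends to bounded Borel activation functions. For both optimality assertions it therefore suffices to find, for large $m$, such a network with

$$|g(0)|\ge cm^d,\qquad|g(x)|\le C\quad(x\ne0).$$

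*The case $d=1$.* Add the indicator functions of $m$ hyperplanes through the origin in general position. Then $g(0)=m$, and $0\le g\le s-1$ elsewhere.

*The case $d=s-1$.* Take vectors $u_1,\dots,u_m$ whose $sm$ coordinates are algebraically independent over $\mathbb Q$. Put $V_J=\operatorname{span}\{u_l:l\in J\}$ and

$$g=\sum_{1\le|J|\le s-1}\binom{s-1-m}{s-1-|J|}1_{V_J}.$$

Each term is invariant along some $u_l$, so $g\in\mathcal N_m$. By Vandermonde's identity, for each $I$ with $|I|\le s-1$,

$$\sum_{J\supset I,\ |J|\le s-1}\binom{s-1-m}{s-1-|J|}=1.$$

Taking $I$ empty gives $|g(0)|\ge\binom{m-1}{s-1}-1$.

Let $x\ne0$. If $|J|\le s-1$ and $x\in V_J$, then $J$ contains exactly one minimal set $I$ with $x\in V_I$. Thus $g(x)$ is the number of such minimal sets of size at most $s-1$. Choose a longest sequence $I_1,\dots,I_r$ of them in which each $I_i$ contains an element $l_i$ absent from its predecessors. Then $u_{l_i}$ lies in the proper subspace spanned by $x$ and the other vectors indexed by $I_i$.

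Adjoin to $\mathbb Q$ the coordinates of $x$, then those of the $u_l$ with $l\notin\{l_1,\dots,l_r\}$, and then those of $u_{l_1},\dots,u_{l_r}$ in order. The resulting field has transcendence degree at most $s+sm-r$ and at least $sm$, so $r\le s$. All the minimal sets therefore lie in one set of at most $s^2$ elements, and $0\le g(x)\le2^{s^2}$.

*The case $s=4$, $d=2$.* Identify $\mathbb R^4$ with the $2\times2$ matrices $X$. Put $n=\lfloor m/2\rfloor$, and for $i,j\le n$ let $y_i=(1,t_i)^T$ and $z_j=(1,t_j')^T$, with algebraically independent $t_i,t_j'$. Define

$$g(X)=\#\{(i,j):y_i^TXz_j=0\}-n\#\{i:y_i^TX=0\}-n\#\{j:Xz_j=0\}.$$

This is a sum of functions of the vectors $y_i^TX$ and $Xz_j$, and $g(0)=-n^2$. If $X$ has rank one, then $g(X)\in\{0,-1\}$. If $X$ is invertible, then $0\le g(X)\le3$, since four vanishing pairs would force a cross ratio of the $t_i$ to equal a cross ratio of the $t_j'$. ∎

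When $q$ is large we need one more lemma.

**Lemma 4.3.** *Let $q>d$. Let $f$ be a sum of $m$ smooth functions on $\mathbb R^q$, each depending on at most $d$ linear forms. Then, for every integer $D\ge1$,*

$$|f(0)|\le CmD^d\sum_{|\gamma|\le d+1}D^{-|\gamma|}\int_{B(1/4)}|\partial^\gamma f|.$$

**Proof.** Write $B=B(1/4)\subset\mathbb R^q$. Let $Y_N$ be the space of sums of $m$ polynomials of degree at most $N$, the $l$-th being a polynomial in the linear forms of the $l$-th term. It is translation invariant, and its dimension is at most $m(N+1)^d$.

Take an Auerbach basis $(p_i)$ of $Y_N$ in $L^1(B(1/16))$. Then $|p(x)|\le\|p\|_{L^1(B(1/16))}\sum_i|p_i(x)|$ for $p\in Y_N$. At some point of $B(1/16)$ the last sum is at most $C\dim Y_N$. Applying this to translates of $p$ gives

$$\sup_{B(1/8)}|p|\le CmN^d\|p\|_{L^1(B)},\qquad p\in Y_N.\tag{4.7}$$

Let $\pi_j$ be the orthogonal projection in $L^2(B)$ onto the orthogonal polynomials of degree $j$. Let $T_N=\sum_j\eta(j/N)\pi_j$, where $\eta$ is smooth, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. These operators reproduce polynomials of degree $N$ and are uniformly bounded on $L^1(B)$ [6, Section 2.3]. Jackson's inequality [6, Proposition 2.5] therefore gives

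$$\|f-T_Nf\|_{L^1(B)}\le CN^{-d-1}\sum_{|\gamma|\le d+1}\|\partial^\gamma f\|_{L^1(B)}.$$

Averaging over the sections of $B$ parallel to a given subspace is an orthogonal projection in $L^2(B)$. In suitable orthogonal coordinates $(y,z)$ it takes $y^\gamma z^\delta$ to zero if $|\delta|$ is odd, and to a multiple of $y^\gamma(1/16-|y|^2)^{|\delta|/2}$ otherwise. So it preserves the polynomials of degree at most $j$, for each $j$, and commutes with $T_N$. Applying this to each term of $f$ shows that $T_Nf\in Y_{2N}$.

Now apply (4.7) to the terms of

$$f=T_Df+\sum_{N=D,2D,4D,\dots}(T_{2N}-T_N)f.$$

The series converges uniformly on $B(1/8)$, and summing the bounds proves the lemma. ∎

**Proof of Theorem 3.3.** If $\tau(E)\le cr_m$, then (3.1) and Fubini's theorem give

$$\int_E|g|\le\int_Q|g(z)|\,|\nu|(E-z)\,dz\le\frac13\int_Q|g|.$$

It remains to treat $q\ge d+2$. We may assume that the terms of $g$ are smooth. For $\alpha=(l,D)$, the function $g*\nu_\alpha$ is a network with smooth terms. Apply Lemma 4.3 to its restriction to $x+U_l$, and integrate over $x\in E$. For each $z$, the set $\{u\in U_l:z-u\in E\}$ has measure at most $\tau(E)^q$. Hence

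$$\int_E|g*\nu_\alpha|\le CmD^d\tau(E)^q\sum_{|\gamma|\le d+1}D^{-|\gamma|}\int_{[-3/4,3/4]^s}|g*\partial^\gamma\nu_\alpha|.$$

By (4.3), this is at most $CmD^d\tau(E)^qM_D\|g\|_{L^1(Q)}$. The left side is also at most $CM_D\|g\|_{L^1(Q)}$. Put $t=m^{d+1}\tau(E)^q$. Since $g=\sum_\alpha g*\nu_\alpha$,

$$\int_E|g|\le C\sum_D\frac mD\Big(1+\frac mD\Big)^{d-1}\min\{1,t(D/m)^d\}\int_Q|g|\le C\big(t\log2m+t^{1/(2d)}\big)\int_Q|g|.$$

For $D>m$ we used $\min\{1,x\}\le x^{1/(2d)}$. The coefficient is at most $1/3$ when $\tau(E)\le cr_m^*$. The remaining assertions follow from (2.1). ∎

The next proof uses Ornstein's theorem [12] in the following form. *If $p_0,\dots,p_r$ are linearly independent real homogeneous polynomials of the same degree on $\mathbb R^d$, then for every $\delta>0$ there is a real $f\in C_c^\infty(\mathbb R^d)$ with*

$$\sum_{i=1}^r\|p_i(\nabla)f\|_{L^1}<\delta\|p_0(\nabla)f\|_{L^1}.$$

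By dilation, the support of $f$ may be placed in any ball about the origin.

**Proof of Theorem 3.4.** We may assume that $m$ is large. Write points of $\mathbb R^s$ as $(x,y)\in\mathbb R^q\times\mathbb R^d$. Put $N=\lfloor m^{1/e}\rfloor-1$, and let $n$ be the largest odd integer not exceeding $N/(2q)$. The function

$$\Phi(x)=\prod_{i=1}^q\Big(\frac{\sin(n\arcsin x_i)}{x_i}\Big)^2$$

is a polynomial of degree at most $N$. Each factor is at most $x_i^{-2}$ on $[-1,1]$ and has integral at least $cn$ there. So, for $a=C/N$, at least $3/4$ of the integral of $\Phi$ over $[-1,1]^q$ comes from $|x|<a$. It suffices to approximate, with arbitrarily small relative error in $L^1(Q)$, nonzero products $\Phi(x)f_0(y)$ with $f_0$ supported in $|y|<a$. We may let $f_0$ depend on the error. This will give $\rho(m)\le2a$.

For $1\le j\le e$, let $S_jx=(x_j,\dots,x_{j+d-1})$, where $x_i=0$ for $i>q$. For multi-indices $\gamma=(\gamma_1,\dots,\gamma_e)$ with $|\gamma|\le N$, put

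$$\Lambda_\gamma(x,\xi)=\prod_{j=1}^e(\xi\cdot S_jx)^{\gamma_j}.$$

For any smooth functions $G_\gamma$, the function

$$\sum_{|\gamma|\le N}\Lambda_\gamma(x,\nabla_y)G_\gamma(y)\tag{4.8}$$

is a uniform limit on $Q$ of members of $\mathcal N_m$. To see this, replace each derivative in the direction $S_jx$ by a difference quotient with step $h$, and let $h\to0$. The difference quotients are sums of functions of the vectors $y+h\sum_jt_jS_jx$, with $t\in\{0,\dots,N\}^e$, and there are $(N+1)^e\le m$ such vectors.

If $d=1$, then $e=q$ and $\Lambda_\gamma=x^\gamma\xi^{|\gamma|}$. Taking each $G_\gamma$ to be an iterated primitive of a suitable multiple of a smooth $f_0$, we make (4.8) equal to $\Phi(x)f_0(y)$.

Let $d\ge2$. We claim that the coefficients of the $\Lambda_\gamma$, viewed as polynomials in $\xi$, span all polynomials in $x$ of degree at most $N$. Their span contains the powers, up to the $N$-th, of each linear form $x\mapsto\sum_jt_j\,\xi\cdot S_jx$, where $t\in\mathbb R^e$ and $\xi\in\mathbb R^d$. If $q\le d$, every linear form arises in this way. If $q>d$, the coefficient vector of the form is that of a product of two real polynomials of degrees at most $e-1$ and $d-1$. Such products include the open set of polynomials of degree $q-1$ with distinct real roots. The $j$-th powers of an open set of linear forms span the forms of degree $j$, so the claim follows.

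List the multi-indices as $\gamma^0,\dots,\gamma^J$, put $M=(J+1)(N+1)$, and define

$$\Lambda(x,\xi)=\sum_{j=0}^J\xi_1^{\,j(N+1)}\,\xi_2^{\,M-j(N+1)-|\gamma^j|}\,\Lambda_{\gamma^j}(x,\xi).$$

This is homogeneous of degree $M$ in $\xi$. Different summands involve disjoint ranges of powers of $\xi_1$, so the coefficients of $\Lambda$ still span the polynomials in $x$ of degree at most $N$. Extend $\Phi_0=\Phi$ to a basis $\Phi_0,\dots,\Phi_r$ of that space, and write $\Lambda=\sum_i\Phi_i(x)p_i(\xi)$. The spanning property says that the $p_i$ are linearly independent.

For smooth $f$, the function

$$\Lambda(x,\nabla_y)f(y)=\Phi(x)\,p_0(\nabla)f(y)+\sum_{i=1}^r\Phi_i(x)\,p_i(\nabla)f(y)$$

has the form (4.8). By Ornstein's theorem we can choose $f$, supported in $|y|<a$, so that the last sum is arbitrarily small in $L^1(Q)$ relative to the first term. This proves the upper bound. The lower bound for $s=2d$ is contained in Theorem 3.3. ∎

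**Proof of Theorem 3.5.** Define $\Omega$ by (4.5), now with $\kappa=s$. Apply Lemma 4.1 with the given $\theta$ and with $f_\alpha=(1+it)b$, and integrate in $t$ using (4.4). We obtain $1-\Omega=\hat\nu$, where $\nu=\sum_\alpha\nu_\alpha$. Each $\hat\nu_{(l,D)}$ is supported in $\{|P_l\xi|\le2D\}$ and has norm at most $Cm^{d-1}D^{-s}$. Since $q<s$, (2.3) gives

$$\int_E(1+|u|)^\theta d|\nu|(u)\le Cm^d\tau(E)^q.\tag{4.9}$$

A network $g\in L^1(W)$ is a tempered distribution, and $\prod_l(u_l\cdot\nabla)g=0$ for all choices of $u_l\in U_l$. Hence $\hat g$ is supported in $\bigcup_lU_l^\perp$. The function $\Omega$ has bounded derivatives of all orders and vanishes on a neighbourhood of this set. Thus $\Omega\hat g=0$, that is, $g=g*\nu$. Since $W(z+u)\le W(z)(1+|u|)^\theta$,

$$\int_E|g|W\le\int|g(z)|W(z)\int_{E-z}(1+|u|)^\theta d|\nu|(u)\,dz.$$

Now (4.9) gives (3.2), and the weighted form of (2.1) gives the lower bound for $\rho_W(m)$.

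For the upper bound let $d=1$. Constant networks show that $\rho_W(m)\le C$, so we may assume that $m$ is large. Let $n$ be the largest integer with $(2n-1)^q\le m$. Let $F_n(t)=\sum_{|j|<n}(1-|j|/n)e^{2\pi ijt}$ be the Fejér kernel, and write

$$\Phi(x)=\prod_{i=1}^qF_n(x_i/R)=\sum_\eta c_\eta e^{i\eta\cdot x}.$$

This nonnegative function has at most $m$ frequencies, and its integral over each period cell is $R^q$. When $x$ lies in the cell centred at $Rj\ne0$, we have $W(x,y)\le(R|j|_\infty/2)^{-\theta}$. In the central cell, the part with $|x|\ge a$ carries a proportion at most $CR/(na)$ of the integral.

Fix $R$ large in terms of $s$ and $\theta$, and then take $a=C/n$ with $C$ large. Let $f\ne0$ be continuous and supported in $|y|<a$. For large $n$ and $\lambda$, the function $\Phi(x)f(y)\cos\lambda y$ has at least $3/4$ of its $L^1(W)$ norm in $B(2a)$. This norm stays bounded away from zero as $\lambda\to\infty$. The network

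$$g_\lambda(x,y)=\sum_\eta c_\eta f(y+\eta\cdot x/\lambda)\cos(\lambda y+\eta\cdot x)$$

lies in $\mathcal N_m$, and $g_\lambda-\Phi(x)f(y)\cos\lambda y$ tends to zero in $L^1(W)$ by dominated convergence. Hence $\rho_W(m)\le2a\le Cm^{-1/(s-1)}$. ∎
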